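# Hiding by Relabelling: How One Deletion Spreads Through Self-Training, and When It Conceals the Requester

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting a record exactly can expose it, because the difference between the old and the new model points at that record. The usual remedy is added noise. We show that self-training with hard pseudo-labels produces noise of its own. We study a self-trained ridge classifier on a Gaussian mixture in $d$ dimensions, with a large unlabelled pool. First, deleting one pool point starts a cascade that a larger pool does not damp. Successive rounds change about $d^{1/2},d^{3/4},d^{7/8},\dots$ pseudo-labels, until the count settles at an explicit multiple of $d$. Second, this cascade limits every attacker who compares the two classifiers. After one round the deleted record can be reconstructed, and after two it cannot. A candidate record can still be recognised almost perfectly until a threshold of $\Theta(\log d)$ rounds, which we locate to within a bounded number of rounds. Past the threshold, the best attack has an explicit ROC curve with AUC below 1. Publishing scores instead of labels restores perfect recognition.

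## 1 Introduction

A person who asks to be removed from a model may also want the request itself to stay private. Exact deletion works against this. For ridge regression, the old and new weights reveal the deleted record (Bertran et al., 2024).

Bhattacharjee et al. (2026) extend exact deletion to a pipeline that fits a ridge read-out, selects its strength and then self-trains. They report two separate observations. Deletions change pseudo-labels, so their certificates for "nothing changed" seldom pass. And on ridge read-outs *without* self-training, a before/after attack recognises a single deleted record with AUC 0.9998. We connect the two through two questions.

1. How many pseudo-labels does one deletion change?
2. Can those changes hide the deleted record?

**About $d$ per round, however large the pool.** A larger pool makes the boundary move less, but puts more points next to it. The two effects cancel. Each changed label then moves the next boundary about as much as the deletion did.

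**Partly, after a sharp threshold.** The relabelled points act like other people who made requests at the same moment. They first mask the direction of the deleted record. Later they also mask its effect on the size of the change.

**Contributions.**

1. **The limiting law of the cascade**, for self-training that reuses one pool (Theorem 1).
2. **Two rounds defeat every reconstruction attack** (Theorem 2a).
3. **A threshold for recognition, and the optimal ROC curve beyond it** (Theorem 2b, c). The bound covers attackers with unlimited computation, precision and label queries.
4. **Scores undo the protection against recognition** (Theorem 2d).

## 2 Background: the pipeline, the data and the attacker

**The data.** A record has a uniform label $y=\pm1$ and features $x\sim\mathcal N(ymu,I_d)$. Here $m>0$ is fixed and $u$ is a unit vector. We draw $n_0$ labelled records, a validation set, and an unlabelled pool $x_0,\dots,x_n$, all independently. The request is to delete $x_0$.

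**The pipeline.** Let $G=\sum xx^\top$ and $B=\sum yx$ over the labelled records. The strength $\lambda>0$ is chosen from a fixed finite list by validation accuracy or squared error. This choice does not involve the pool. Start from $\theta_0=(G+\lambda I)^{-1}B$. With pool weight $w>0$, round $r=1,\dots,k$ computes

$$\hat y_{r,i}=\operatorname{sign}(\theta_{r-1}\cdot x_i),\qquad \theta_r=A^{-1}\Big(B+w\sum_{i=0}^n\hat y_{r,i}x_i\Big),\qquad A=G+w\sum_{i=0}^nx_ix_i^\top+\lambda I .$$

Primes mark the same computation without $x_0$, which is what any exact deletion returns.

This is the two-class pipeline of Bhattacharjee et al., with $\theta$ the difference of their two weight columns. The sum of the columns has no effect on predictions, and we assume it is not published.

**The attacker.** The classifier before deletion is the direction $b_k=\theta_k/\|\theta_k\|$. The classifier after deletion is $a_k=\theta'_k/\|\theta'_k\|$. Together they determine the answer to every label query. The attacker knows the algorithm and all constants, but not the retained records. The direction $u$ is uniformly random and is not given to the attacker.

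A *reconstruction* attack estimates $x_0$. A *recognition* attack receives a candidate and decides whether it is $x_0$ or a fresh record.

## 3 One deletion starts a cascade

**Step 1: relabelled points enter the change just as the deleted point does.** Subtracting the two linear systems gives

$$A'(\theta_r-\theta'_r)=w\Big[(\hat y_{r,0}-\theta_r\cdot x_0)\,x_0+\sum_{i=1}^n(\hat y_{r,i}-\hat y'_{r,i})\,x_i\Big].\tag{1}$$

We call a nonzero term of the sum a *flip*.

**Step 2: flips breed flips.** If the boundary turns by an angle $\ell/n$, about $\ell$ points flip. Their features are nearly orthogonal and have length about $\sqrt d$. So the next boundary turns by about $\sqrt{\ell d}/n$. Starting from $\ell=\sqrt d$, this gives $d^{3/4}$, then $d^{7/8}$, and so on.

**The result.** Appendix A gives the precise statements, and Appendix B proves them.

**Theorem 1 (The cascade; informal).** *As the pool grows, the flips and the change of the classifier converge to an explicit Markov chain with Poisson steps. Round $r\ge2$ has on the order of $d^{1-2^{1-r}}$ flips. After about $\log_2\log d$ rounds the count settles at*

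$$\frac{2J^2}{\pi(1-J^2)}\,d,$$

*where $J<1$ is the rate at which self-training on infinite data corrects a small error in direction.*

**What this means for certificates.** With two or more rounds, the chance that no label changes is of order $d^{-1/2}$, even for an arbitrarily large pool. No valid certificate for "nothing changed" can pass more often than that.

## 4 What an attacker can still learn

The deleted record leaves two traces in the pair of classifiers. One is the *direction* of the change. The cascade soon reduces this trace to a constant signal-to-noise ratio.

The other is the *size* of the change, which depends on how well the record was fitted. This dependence eventually shrinks by a factor $(1+J^2)/2$ per round. It becomes unreadable once it falls below the relative fluctuation of the size, which is $d^{-1/2}$. That happens at

$$k^\star=\log_2\log d+\frac{\log\big(\sqrt d/\log d\big)}{\log\big(2/(1+J^2)\big)}.\tag{2}$$

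**Theorem 2 (Before/after attacks; informal).**

- *(a) The deleted record can be reconstructed after one round, but not after two or more.*
- *(b) Well before round $k^\star$, the two classifiers allow almost perfect recognition.*
- *(c) Well after round $k^\star$, recognition is exactly as hard as telling $\mathcal N(\mu,1)$ from $\mathcal N(0,1)$. The shift $\mu$ is $\sqrt{\pi/8}\,(1+1/J)$ times the record's residual, and does not grow with $d$.*
- *(d) If the lengths of the weight vectors are also published, recognition is almost perfect at every $k$.*

Table 1 evaluates the limiting formulas. The pool carries 93% of the weight, as in the CIFAR-10 pipeline of Bhattacharjee et al.

| separation $m$ | best accuracy | $J$ | flips per round | best AUC before $k^\star$ | best AUC after $k^\star$ |
|---|---|---|---|---|---|
| 1 | 84% | 0.78 | $0.98\,d$ | 1 | $\le0.72$ |
| 1.5 | 93% | 0.50 | $0.22\,d$ | 1 | $\le0.75$ |
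| 2 | 98% | 0.25 | $0.04\,d$ | 1 | $\le0.84$ |

*Table 1: Values of the limits in Theorems 1 and 2. These are not measurements.*

## 5 Related work

**Attacks on deletion.** Chen et al. (2021) and Gao et al. (2022) showed that two model versions expose a deleted record. Bertran et al. (2024) reconstruct it for ridge regression, and extend the attack to other losses by a Newton approximation. Cohen et al. (2026) show that exact deletion can also expose the people who remain. We add a natural deterministic learner for which reconstruction provably fails, and we find its optimal recognition attack.

**Privacy without added noise.** Noiseless and distributional privacy use the randomness of the other records as cover (Bhaskar et al., 2011; Bassily et al., 2013). For sums, that cover cancels when two releases are subtracted. We add a case where it survives the subtraction. Describing privacy by a Gaussian testing problem follows Dong et al. (2022).

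**Self-training and threshold networks.** Theory for pseudo-labelling on Gaussian mixtures mainly concerns accuracy (Oymak & Gulcu, 2020; Takahashi, 2022; Javanmard et al., 2025). Those analyses do not resolve the order-$1/n$ effect of one record. The square-root growth in Step 2 is known from the mean-field theory of random networks of binary neurons (van Vreeswijk & Sompolinsky, 1998; Keup et al., 2021). We add a rigorous limit for self-training, convergence in total variation, and the threshold (2).

## 6 Limitations

*Order of limits.* The pool grows first and the dimension second. We give no bound on the pool size needed, and we do not cover running a fixed pool until its labels stop changing. *Scope.* We treat two Gaussian classes and one random pool deletion. *Strength.* The protection is partial and holds on average over the data. It is not differential privacy, and it does not cover an attacker who knows the retained records. *Evidence.* We ran no experiments.

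## 7 Conclusion

Pseudo-label flips make exact deletion costly, and the same flips give the requester cover. How much cover depends on the number of rounds and on whether scores are published.

## Impact Statement

These results describe an idealised model. They should not replace a privacy mechanism with worst-case guarantees.

## A Formal statements

### A.1 Notation and the limiting chain

Let $d\ge4$ and $N=n_0+wn$. Assume $wn/N\to\alpha\in(0,1)$. The constants $m,w,\alpha$ do not depend on $d$. Write a record as $x=su+g$ with $g\perp u$, and let $\varphi,\Phi$ be the standard normal density and distribution function. Put

$$\tau=\frac{(1-\alpha)m+\alpha\,\mathbb E|s|}{1+m^2},\qquad J=\frac{2\alpha\varphi(m)}{\tau},\qquad \kappa=\frac J{\sqrt{2\pi}},\qquad c_n=\frac{N\tau}{w},$$

$$\rho(s)=\operatorname{sign}(s)-\tau s,\qquad \mu(s)=\sqrt{\pi/8}\,(1+1/J)\,\rho(s).$$

We have $0<J<1$, because $\mathbb E|s|=2\varphi(m)+m(2\Phi(m)-1)\ge2\varphi(m)(1+m^2)$. Let $f_r$ be the number of flips in round $r$. Let $a_r$ and $b_r$ be the directions of $\theta'_r$ and $\theta_r$.

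**Definition (The cascade).** Draw a record $x=su+g$. Set $F_1=0$ and $V_1=\rho(s)g$. For $r\ge2$, given the past, draw $F_r\sim\operatorname{Poisson}(\kappa\|V_{r-1}\|)$ and set

$$V_r=\rho(s)\,g+S_r\frac{V_{r-1}}{\|V_{r-1}\|}+2\sqrt{F_r}\;\Xi_r .\tag{3}$$

Here $S_r$ is twice the sum of $F_r$ independent variables with density $te^{-t^2/2}$ on $t>0$. The vector $\Xi_r$ is an independent standard Gaussian in the orthogonal complement of $u$ and $V_{r-1}$.

### A.2 The cascade

**Theorem 1.**

*(a) Fix $d$, $k\ge1$ and $u$, and let $n\to\infty$. Then $\big(x_0,(f_r,\ c_n(b_r-a_r))_{1\le r\le k}\big)$ converges in distribution to $\big(x,(F_r,V_r)_{1\le r\le k}\big)$. With $s_0=u\cdot x_0$,*

$$c_n\big(\|\theta_k\|-\|\theta'_k\|\big)-\frac{\tau s_0\,\rho(s_0)}{1+m^2}\to0\quad\text{in probability}.\tag{4}$$

*(b) Fix $s$ with $\rho(s)\neq0$ and let $d\to\infty$. With probability tending to 1, for all $2\le r\le d$, the ratio $F_r/d^{1-2^{1-r}}$ lies between two positive constants that depend only on $s,m,\alpha$. If $r\le d$ and $r-\log_2\log d\to\infty$, then $F_r/d\to2J^2/(\pi(1-J^2))$ in probability.*

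*(c) For fixed $k\ge2$, $\Pr(F_1=\dots=F_k=0)=\Theta(d^{-1/2})$.*

### A.3 Attacks

Now $u$ is uniform on the sphere, and $k=k(d)$ satisfies $1\le k\le d$. We write $Q_{n,d}\rightsquigarrow Q$ if $\lim_d\limsup_n|Q_{n,d}-Q|=0$.

Fix a level $\phi\in(0,1)$. Let $\mathrm{ROC}(\phi)$ be the supremum of the true-positive rate over all randomised recognition attacks that see $(a_k,b_k)$ and have false-positive rate at most $\phi$.

Let $\mathrm{ROC}_\infty(\phi)$ be the same quantity for the following problem. One sees $(s,t)$, where $s$ has its usual law, and tests $t\sim\mathcal N(\mu(s),1)$ against $t\sim\mathcal N(0,1)$.

**Theorem 2.**

*(a) For $k=1$, $\mathbb E\,|\cos(b_1-a_1,x_0)|\rightsquigarrow1$. For $k\ge2$, every estimator $\hat x$ computed from $(\theta_k,\theta'_k)$ satisfies*

$$\Pr\big(|\cos(\hat x,x_0)|>d^{\,2^{-k}-1/2}\log^2d\big)\rightsquigarrow0 .$$

*(b) If $k-k^\star\to-\infty$, then $\mathrm{ROC}(\phi)\rightsquigarrow1$.*

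*(c) If $k-k^\star\to+\infty$, then $\mathrm{ROC}(\phi)\rightsquigarrow\mathrm{ROC}_\infty(\phi)$. This remains true if the attacker also holds $o(n)$ fresh labelled records. With $s'$ an independent copy of $s$, the area under $\mathrm{ROC}_\infty$ is*

$$\mathbb E\,\Phi\Big(\tfrac12\sqrt{\mu(s)^2+\mu(s')^2}\Big)\le\Phi\Big(\sqrt{\mathbb E\mu(s)^2/2}\Big)<1 .$$

*(d) For fixed $d$ and $k$, some attack that sees $(\theta_k,\theta'_k)$ has both error rates tending to 0 as $n\to\infty$.*

## B Proofs

In B.1–B.4, $d$, $k$ and $u$ are fixed and $n\to\infty$. Constants $C$ may depend on them. "Whp" means with probability tending to 1. We write $P$ for the projection onto $u^\perp$, $\Sigma=I+m^2uu^\top$ and $x_i=s_iu+g_i$. The *retained data* are all records except $x_0$.

### B.1 The retained run

**Lemma 1.** *The retained data have the following properties.*

*(i) Whp all pool points have norm at most $\log n$, and $\#\{i:|v\cdot x_i|\le t\}\le C(nt+\log n)$ for all unit $v$ and all $t\ge0$.*

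*(ii) In probability, $A'/N\to\Sigma$, $\theta'_0\to mu/(1+m^2)$, and $\theta'_r\to\tau u$ for $r\ge1$.*

*(iii) The vectors $\omega_r=\sqrt n\,Pa_r$, $0\le r\le k$, converge jointly in distribution. Their limits are almost surely distinct.*

*(iv) Whp the following holds. Move each pool point by at most $t\le n^{-1/2}$, and add or remove at most one pool point of norm at most $\log n$. Then every weight vector moves by at most $(t+1/n)\log^Cn$.*

*(v) Whp the sets $\{i:|a_r\cdot x_i|\le n^{-0.8}\}$, $0\le r<k$, are disjoint.*

*Proof.* (i) The norm bound is a Gaussian tail bound. The density of $v\cdot x$ is at most $1/\sqrt{2\pi}$. Apply Chernoff's bound for $v$ in an $n^{-2}$-net and dyadic $t\in[1/n,1]$, and take a union bound.

(ii) For unit $v$, Gaussian integration gives

$$\psi(v):=\mathbb E[x\operatorname{sign}(v\cdot x)]=m\big(2\Phi(m\,u\cdot v)-1\big)u+2\varphi(m\,u\cdot v)\,v .$$

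Each coordinate of $x\operatorname{sign}(v\cdot x)$ ranges over a VC-subgraph class with a square-integrable envelope. Such a class is Glivenko–Cantelli and Donsker. Hence $\theta'_r-\Sigma^{-1}\big((1-\alpha)mu+\alpha\psi(a_{r-1})\big)\to0$. The limits of $A'/N$ and $\theta'_0$ follow from the law of large numbers. Since $\psi(u)=\mathbb E|s|\,u$, induction gives the rest.

(iii) The empirical process of a Donsker class is asymptotically equicontinuous in $L^2$ (van der Vaart, 1998, Lemma 19.24). Since $a_{r-1}\to u$, this gives

$$\sum_i\hat y'_{r,i}x_i=\sum_i\operatorname{sign}(s_i)x_i+n\big(\psi(a_{r-1})-\psi(u)\big)+o_P(\sqrt n).$$

Apply $P$ to the linear system for $\theta'_r$. Using $PA'u=O_P(\sqrt n)$ and $PA'P/N\to P$, we get $\omega_r=J\omega_{r-1}+\zeta+o_P(1)$, where

$$\zeta=\frac{\sqrt n}{N\tau}\Big(\sum_{\text{labelled}}(y-\tau s)g+w\sum_i\rho(s_i)g_i\Big).$$

The pair $(\omega_0,\zeta)$ has a Gaussian limit by the central limit theorem. Solving the recursion,

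$$\omega_r-\omega_{r'}=(J^r-J^{r'})\big(\omega_0-\zeta/(1-J)\big)+o_P(1).$$

The pool part of $\zeta$ is independent of the other terms and has a nondegenerate limit on $u^\perp$. So the limit is nonzero for $r\ne r'$.

(iv) Work on the event in (i), with the quantities in (ii) near their limits. For fixed labels, both sides of each linear system, divided by $N$, change by $O((t+1/n)\log^2n)$. If the previous weights move by $\Delta$, a label can change only if $|a_{r-1}\cdot x_i|\le C(\Delta\log n+t)$. By (i), such labels move the next weights by $O((\Delta+t+1/n)\log^2n)$. Induct on $r$.

(v) Let $r\ne r'$. By (iii), whp $\|a_r-a_{r'}\|\ge n^{-0.55}$. Suppose that this and (iv) hold and that $i$ lies in both sets. Let $v,v'$ be the two directions computed without $x_i$. Then they are close to $u$, they are at least $n^{-0.55}/2$ apart, and $|v\cdot x_i|,|v'\cdot x_i|\le2n^{-0.8}$.

The pair $v,v'$ is independent of $x_i$. For such a pair, $(v\cdot x_i,v'\cdot x_i)$ has density at most $Cn^{0.55}$. A union bound over $i$ gives $Cn^{1+0.55-1.6}\to0$. ∎

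### B.2 The points near each boundary

Let $\Pi_r$ be the set of points $(c_n\,a_r\cdot x_i,\ x_i)$, $1\le i\le n$. Define the cones $\mathcal C_K=\{(h,z):|h|\le K(1+\|z\|)\}$.

**Lemma 2.** *The processes $\Pi_0,\dots,\Pi_{k-1}$ converge in distribution, as finite point sets on every cone, jointly with $(\omega_r)$. The limits are independent of each other and of the limit of $(\omega_r)$. Each is Poisson with intensity $\frac J2\,dh\,\Gamma(dz)$, where $\Gamma$ is the standard Gaussian law on $u^\perp$.*

The difficulty is that a boundary depends on the points next to it. We reveal the data in two stages, as in the sprinkling method for random graphs.

*Proof.* Let $\varepsilon=n^{-0.9}$. Write $x_i=x_i^\circ+\varepsilon\gamma_i$, where $x_i^\circ$ has noise variance $1-\varepsilon^2$ and the $\gamma_i$ are independent standard Gaussians. A superscript $\circ$ marks the run on the pool $(x^\circ_i)$. The laws of the two pools have Kullback–Leibler divergence $O(n\varepsilon^4)\to0$, so Lemma 1 applies to both.

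Let $I_r=\{i:|a^\circ_r\cdot x^\circ_i|\le n^{-0.8}\}$. Whp these sets are disjoint and have size $O(n^{0.2})$. We work on this event, which does not involve the $\gamma_i$. By Lemma 1(iv), whp $\|a_r-a^\circ_r\|\le n^{-0.89}$. So $\omega_r-\omega_r^\circ\to0$. Also, each $i\notin I_r$ keeps its label in round $r+1$, and its point of $\Pi_r$ lies outside any fixed cone.

*Predictable weights.* Put $\vartheta_0=\theta_0$ and

$$\vartheta_r=(A^\circ)^{-1}\Big(B+w\sum_i\bar y_{r,i}\,x^\circ_i\Big).$$

Here $\bar y_{r,i}=\operatorname{sign}(\vartheta_{r-1}\cdot x_i)$ for $i\in I_{r-1}$, and $\bar y_{r,i}=\hat y^\circ_{r,i}$ otherwise. Let $\mathcal F_r$ be generated by the labelled and validation data, the $x_i^\circ$, and the $\gamma_i$ with $i\in I_0\cup\dots\cup I_{r-1}$. Then $\vartheta_r$ is $\mathcal F_r$-measurable, and $(\gamma_i)_{i\in I_r}$ is independent of $\mathcal F_r$.

We claim that whp $\|\vartheta_r-\theta'_r\|\le n^{-1.3}$. Assume this for $r-1$. Then $\bar y_{r,i}\ne\hat y'_{r,i}$ requires $i\in I_{r-1}$ and $|\vartheta_{r-1}\cdot x_i|\le n^{-1.3}\log n$. Given $\mathcal F_{r-1}$, the expected number of such $i$ is $O(n^{0.2}n^{-1.3}\log n/\varepsilon)\to0$. So whp all labels agree.

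The right-hand sides of the two systems then differ by

$$w\varepsilon\sum_i\hat y^\circ_{r,i}\gamma_i+O(\varepsilon n^{0.2}\log n)=O_P(\varepsilon\sqrt n).$$

Also $A'-A^\circ=O_P(\varepsilon\sqrt n)$. Hence $\vartheta_r-\theta'_r=O_P(n^{-1.4})$, which proves the claim.

*Laplace functionals.* Let $\chi\ge0$ be bounded, Lipschitz and zero outside a cone. Let $v_r=\vartheta_r/\|\vartheta_r\|$. By the claim, whp

$$\sum_{(h,z)\in\Pi_r}\chi(h,z)=\sum_{i\in I_r}\chi(c_nv_r\cdot x_i,\ x^\circ_i)+O(n^{0.2-0.3}\log n).$$

Call the last sum $T_r$. It is $\mathcal F_{r+1}$-measurable, and

$$\mathbb E[e^{-T_r}\mid\mathcal F_r]=\prod_{i\in I_r}\big(1-p(v_r,x^\circ_i)\big),\qquad p(v,z)=\mathbb E_\gamma\big[1-e^{-\chi(c_nv\cdot(z+\varepsilon\gamma),\,z)}\big].$$

Set $p(v,z)=0$ for $\|z\|>\log n$, which whp changes nothing. Then $p\le C\log n/(c_n\varepsilon)=O(n^{-0.1}\log n)$.

On $u^\perp$, the density of a record is $\varphi(m)$ times that of $\Gamma$. Also $n\varphi(m)/c_n\to J/2$. Substitute $h=c_nv\cdot(z+\varepsilon\gamma)$ for the coordinate of $z$ along $v$. By dominated convergence, $n\,\mathbb E\,p(v,x_1^\circ)$ is bounded, and

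$$n\,\mathbb E\,p(v,x^\circ_1)\to\frac J2\iint(1-e^{-\chi})\,dh\,d\Gamma\qquad\text{as }n\to\infty,\ v\to u .$$

For fixed $v$, Bernstein's inequality bounds the probability of any fixed deviation of $\sum_ip(v,x^\circ_i)$ by $\exp(-n^{0.05})$. The function $p$ is $O(n\log n)$-Lipschitz in $v$. So a net of polynomial size makes the concentration uniform in $v$, and it applies at $v_r$. Whp the terms with $i\notin I_r$ are at most $\exp(-n^{0.1})$ each.

Thus $\mathbb E[e^{-T_r}\mid\mathcal F_r]$ converges in probability to the Poisson Laplace functional, which is a constant. Condition successively on $\mathcal F_{k-1},\dots,\mathcal F_0$. This gives joint convergence and independence, since $(\omega^\circ_r)$ is $\mathcal F_0$-measurable. Taking $\chi$ supported where $\|z\|$ is large shows that no points escape to infinity inside a cone. ∎

### B.3 Proof of Theorem 1(a) and (c)

Condition on $x_0=x=su+g$ with $s\ne0$. By Lemma 1(ii) and (iv), $\hat y_{r,0}-\theta_r\cdot x_0\to\rho(s)$. By Skorokhod's theorem, we may assume that the convergence in Lemma 2 is almost sure.

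Put $V_0=0$. Suppose $c_n(b_{r-1}-a_{r-1})\to V_{r-1}$, a function of $x$ and the limits of $\Pi_0,\dots,\Pi_{r-2}$. A point $(h,z)\in\Pi_{r-1}$ flips exactly when $h$ and $h+c_n(b_{r-1}-a_{r-1})\cdot z$ have opposite signs. All such points lie in one cone. By independence, no limiting point has $h=0$ or $h+V_{r-1}\cdot z=0$. So the flips converge to the limiting points with $h$ between $0$ and $-V_{r-1}\cdot z$.

The positions of these points are Poisson with intensity $\frac J2|V_{r-1}\cdot z|\,\Gamma(dz)$. Its total mass is $\kappa\|V_{r-1}\|$. Each point adds $2\operatorname{sign}(V_{r-1}\cdot z)\,z$ to the sum in (1). The component of $\operatorname{sign}(V_{r-1}\cdot z)\,z$ along $V_{r-1}$ has density $te^{-t^2/2}$. Its other components in $u^\perp$ are independent standard Gaussians. So (1) gives

$$c_n(\theta_r-\theta'_r)\to\tau V_r+\frac{\tau s\rho(s)}{1+m^2}\,u ,$$

with $V_r$ as in (3). Differentiating $\theta/\|\theta\|$ and $\|\theta\|$ at $\tau u$ completes the induction and proves (4).

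The same argument applies if $x_0$ depends on the retained data and tends to $x$ in probability. We use this in B.4.

For (c), as long as nothing flips, $V_r=\rho(s)g$. So the probability is $\mathbb E\exp\big(-(k-1)\kappa|\rho(s)|\,\|g\|\big)$. The variable $\rho(s)$ is independent of $g$. Its density is bounded, and is positive and continuous at 0. So the expectation is $\Theta(d^{-1/2})$. ∎

### B.4 Convergence in total variation

Convergence in distribution cannot bound every attack, because the low-order digits of the weights might carry information. The next lemma rules this out.

For a unit vector $v\neq-u$, let $R_v$ be the rotation in the plane of $v$ and $u$ that takes $v$ to $u$. It is smooth in $v$, and $R_u=I$.

**Lemma 3.** *Let $k\ge2$, and fix $x=su+g$ with $\rho(s)g\neq0$ and $s\neq0$. Take $x_0=R_{a_k}^{-1}x$ and $W=c_nPR_{a_k}b_k$. Define $\nu_n=\Pr(W\in\cdot\,,\ f_k\ge1)$ and $\nu=\Pr(V_k\in\cdot\,,\ F_k\ge1\mid x)$. Then $\nu_n\to\nu$ in total variation.*

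*Proof.* We have $W=c_nPR_{a_k}(b_k-a_k)$, so $\nu_n\to\nu$ weakly by B.3. We show that $\nu_n$ is nearly unchanged by smoothing. To do so, we move one flipped point along the boundary.

*A good event.* Let $j$ be the least index that flips in round $k$. Let $E$ be the event that $f_k\ge1$, that the limits in Lemma 1(ii) hold to within a suitable deterministic $o(1)$, and that:

1. $\|x_j\|\le M$, and $\|\theta_r-\theta'_r\|\le M/n$ for all $r$;
2. $|a_r\cdot x_i|$ and $|b_r\cdot x_i|$ are at least $(1+\|x_i\|)/(Mn)$ for all $i\ge1$ and $r<k$;
3. $|a_r\cdot x_j|\ge1/(M\sqrt n)$ and $\|a_r-a_{k-1}\|\le M/\sqrt n$ for all $r<k-1$.

Given $\delta>0$, we can choose $M$ so that $\limsup_n\Pr(\{f_k\ge1\}\setminus E)\le\delta$. For conditions 1 and 2 this follows from B.3. For condition 3, note that $\sqrt n\,a_r\cdot x_j=(\omega_r-\omega_{k-1})\cdot x_j+o_P(1)$. In the limit this is nonzero at every flipped point, by Lemma 1(iii) and the independence in Lemma 2. Constants below may depend on $M$.

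*The move.* Let $\mathsf Y$ be the array of all pseudo-labels in both runs. Holding $\mathsf Y$ fixed in the linear systems defines *frozen* weights, which are smooth functions of the data. In the frozen run, $x_0$ is computed from the frozen $a_k$.

Let $v$ be the direction of the frozen $\theta'_{k-1}$ with point $j$ left out of the sums. It depends only on $\mathsf Y$ and on the data other than $x_j$. On $E$ it is within $O(1/n)$ of $a_{k-1}$ and $b_{k-1}$.

Take $\xi\in u^\perp$ with $\|\xi\|\le\eta$. Let $D^\xi$ be the retained data $D$ with $x_j$ replaced by $x_j+R_v^{-1}\xi$. This displacement is orthogonal to $v$.

*No label changes.* On $E$, the frozen weights and $x_0$ have derivatives $O(1/n)$ in $\xi$. So in either run the margins move as follows:

- for $i\ne j$, by $O(\eta\|x_i\|/n)$;
- for $j$ at boundary $k-1$, by $O(\eta/n)$, by the choice of $v$;
- for $j$ at earlier boundaries, by $O(\eta/\sqrt n)$.

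The label of $x_0$ stays $\operatorname{sign}(s)$. For small $\eta$, conditions 2 and 3 show that no sign changes. By induction on the rounds, the frozen weights are the true weights of $D^\xi$, and $D^\xi$ has the same array $\mathsf Y$.

*The law barely changes.* From $D^\xi$ we can recover $\mathsf Y$, then $j$ and $v$, then $D$. So $D\mapsto D^\xi$ is injective on $E$. For each $\mathsf Y$, it translates $x_j$ by a function of the other data, so it preserves Lebesgue measure. It changes the density by a factor $1+O(\eta)$.

The image of the law on $E$ is therefore at most $1+C\eta$ times the law on $\{f_k\ge1\}$. Their masses differ by at most $\delta+o(1)$. Hence the law of $W(D^\xi)$ on $E$ is within $\delta+C\eta+o(1)$ of $\nu_n$.

*The output is translated.* By (1) and the mean value formula for $\theta\mapsto\theta/\|\theta\|$, $W$ equals a matrix $P+o(1)$ times the bracket in (1). The matrix has derivative $O(1/n)$ in $\xi$. The bracket is bounded on $E$ and has derivative $\pm2R_v^{-1}+O(1/n)$.

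So $\xi\mapsto W(D^\xi)$ has derivative $\pm2I+o(1)$ on $u^\perp$, uniformly over $E$ and the ball. Take $\xi$ uniform on the ball. By change of variables, given $D$, the law of $W(D^\xi)$ is within $o(1)$ of that of $W(D)+2\xi$. Writing $U$ for the law of $2\xi$, we obtain

$$\limsup_n\|\nu_n-\nu_n*U\|\le2\delta+C\eta .$$

The measure $\nu$ has a density, by (3). Weak convergence and Scheffé's lemma give $\|\nu_n*U-\nu*U\|\to0$. Also $\|\nu*U-\nu\|\to0$ as $\eta\to0$. Let $\eta\to0$ and then $\delta\to0$. ∎

### B.5 The cascade in high dimension

Now let $d\to\infty$ in the cascade. Condition on $s$ with $\rho=\rho(s)\ne0$, and write $\mu=\mu(s)$. Constants may depend on $s,m,\alpha$, and $\asymp$ means equality up to such constants. Put

$$p=d-1,\qquad L=\log p,\qquad \beta=\frac{1+J^2}2,\qquad \ell_*=\frac{4\kappa p}{1-J^2},$$

$$q=\|g\|^2,\qquad \ell_r=\|V_r\|,\qquad t_r=g\cdot V_r/\ell_r,\qquad Y_r=\log(\ell_r/\ell_*).$$

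**Scalar form.** For each round, take an independent Poisson process of rate $\kappa$ on $[0,\infty)$. Mark each point with twice a variable of density $te^{-t^2/2}$. Let $F_r(\ell)$ and $S_r(\ell)$ be the count and the sum of marks on $[0,\ell]$. Their means are $\kappa\ell$ and $J\ell$. We may take $F_r=F_r(\ell_{r-1})$ and $S_r=S_r(\ell_{r-1})$.

Let $\sigma_r=2\sqrt{F_r}$ and $h_r=(q-t_{r-1}^2)^{1/2}$. Split $\Xi_r$ into its component along the part of $g$ orthogonal to $V_{r-1}$, and the rest. Then (3) gives

$$t_r\ell_r=S_rt_{r-1}+\rho q+\sigma_rh_rZ_r,\tag{5}$$

$$\ell_r^2=(S_r+\rho t_{r-1})^2+(\rho h_r+\sigma_rZ_r)^2+4F_rX_r,\tag{6}$$

with fresh independent $Z_r\sim\mathcal N(0,1)$ and $X_r\sim\chi^2_{p-2}$.

**A reference chain.** Use the same randomness and one more standard normal $Z_1$. Set $\tilde\ell_1=\sqrt p$ and $\tilde t_1=\mu+Z_1$, and

$$\tilde\ell_r^2=S_r(\tilde\ell_{r-1})^2+4F_r(\tilde\ell_{r-1})X_r,\qquad \tilde t_r=J\tilde t_{r-1}+(1-J)\mu+\sqrt{1-J^2}\,Z_r .$$

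Then $q$, $\tilde t_k$ and $\tilde\ell_k$ are independent, and $\tilde t_k\sim\mathcal N(\mu,1)$. The law of $\tilde\ell_k$ does not depend on $s$.

**A good event.** Let $\mathcal G$ be the event that $|q-p|\le L\sqrt p$ and that the following hold for all $r\le d$. First, $|Z_r|\le L$ and $|X_r-p|\le L\sqrt p$. Second, for $\ell,\ell'\in\{0,\ell_{r-1},\tilde\ell_{r-1}\}$,

$$|F_r(\ell)-F_r(\ell')-\kappa(\ell-\ell')|+|S_r(\ell)-S_r(\ell')-J(\ell-\ell')|\le L\sqrt{|\ell-\ell'|}+L^2 .\tag{7}$$

Bernstein's inequality, applied given the past, shows that $\Pr(\mathcal G^c)\le Cde^{-cL^2}\to0$.

**The mean map.** Let $Q(\ell)=J^2\ell^2+4\kappa p\ell$. In the coordinate $Y$, the map $\ell\mapsto\sqrt{Q(\ell)}$ becomes

$$H(Y)=\tfrac12Y+\tfrac12\log(1-J^2+J^2e^Y).$$

We have $H(0)=0$ and $H'(0)=\beta$. The derivative $H'$ is increasing with values in $(\frac12,1)$, and $H''$ is bounded. We write $H^r$ for the $r$-th iterate.

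Put $k_0=\log_2\log d$. Let $\Lambda_r=2^{-r}$ for $r\le k_0$, and $\Lambda_r=2^{-k_0}\beta^{r-k_0}$ for $r\ge k_0$. Then (2) says that $\Lambda_{k^\star}=d^{-1/2}$. Uniformly for $Y=-L/2+O(1)$,

$$(H^{r-1})'(Y)\asymp\Lambda_r,\qquad |H^{r-1}(Y)|\asymp L\Lambda_r .\tag{8}$$

To see this, note that $H(Y)/Y\in[\frac12,\beta]$ for $Y<0$, so the orbit shrinks geometrically. For $Y\le-1$, both $H'(Y)$ and $H(Y)/Y$ equal $\frac12+O(1/|Y|)$. For $-1\le Y<0$, both equal $\beta+O(|Y|)$. These errors have a bounded sum along the orbit. So the orbit passes $-1$ after $k_0+O(1)$ steps, and multiplying the factors gives (8).

**Lemma 4 (Growth).** *On $\mathcal G$, for large $d$ and all $1\le r\le d$,*

$$\ell_r\asymp p^{1-2^{-r}},\qquad |t_r|\ell_r\le CLp,\qquad |Y_r-H^{r-1}(Y_1)|\le CLp^{-1/4}.$$

*The first and last bounds also hold for the reference chain.*

*Proof.* We show by induction that $c\sqrt p\le\ell_r\le2\ell_*$ and $|t_r|\ell_r\le CLp$. Both hold for $r=1$.

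Assume them for $r-1$. Then $S_r/\ell_{r-1}=J+o(1)\le\beta$ and $\sigma_r^2=O(p)$. By (5),

$$|t_r|\ell_r\le\beta|t_{r-1}|\ell_{r-1}+O(Lp),$$

which preserves the second bound. Expanding (6) now gives

$$\ell_r^2=S_r^2+4F_rX_r+O(L^2p),\tag{9}$$

where the error does not involve $X_r$. Hence $Y_r=H(Y_{r-1})+e_r$, with

$$|e_r|\le C\Big(\frac{|S_r-J\ell_{r-1}|+|F_r-\kappa\ell_{r-1}|+L^2}{\ell_{r-1}}+\frac{|X_r-p|}p\Big)\le\frac{CL}{\sqrt{\ell_{r-1}}}.\tag{10}$$

Since $Q(\ell)\ge4\kappa p\ell$ and $Q(2\ell_*)=\beta(2\ell_*)^2$, the bounds on $\ell_r$ are preserved too.

The map $H$ is a strict contraction on $(-\infty,\log2]$, so (10) gives the last claim. On the same interval $H(Y)=Y/2+O(1)$. So $Y_r=-2^{-r}L+O(1)$, which is the first claim. The reference chain obeys (9) with no error, so the same proof applies. ∎

*Proof of Theorem 1(b).* On $\mathcal G$, $F_r=(1+o(1))\kappa\ell_{r-1}$, and Lemma 4 gives the order. If $r-k_0\to\infty$, then $Y_{r-1}\to0$ by (8) and Lemma 4. So $F_r/d\to4\kappa^2/(1-J^2)=2J^2/(\pi(1-J^2))$. ∎

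**Lemma 5 (Before the threshold).** *If $k-k^\star\to-\infty$, then $|Y_k-H^{k-1}(Y_1)|/\Lambda_k\to0$ in probability.*

*Proof.* Let $\bar Y_r=H^{r-1}(Y_1)$. On $\mathcal G$, Lemma 4 gives

$$|Y_r-\bar Y_r|\le\big(H'(\bar Y_{r-1})+CLp^{-1/4}\big)|Y_{r-1}-\bar Y_{r-1}|+|e_r| .$$

Since $k=O(L)$, (8) gives $|Y_k-\bar Y_k|\le C\Lambda_k\sum_{r=2}^k|e_r|/\Lambda_r$.

The terms with $r\le k_0$ sum to $O(L^3p^{-1/4})$. For $r>k_0$ we have $\ell_{r-1}\asymp p$ on $\mathcal G$. The conditional variances of $S_r$ and $F_r$ are $O(\ell_{r-1})$. So the first bound in (10) gives $\mathbb E[|e_r|\mathbf 1_{\mathcal G}]\le Cp^{-1/2}$. On $\mathcal G$, these terms have expected sum $O(p^{-1/2}/\Lambda_k)=O(\beta^{k^\star-k})\to0$. ∎

**Lemma 6 (After the threshold).** *If $k-k^\star\to\infty$ and $k\le d$, the total variation distance between the laws of $(q,t_k,\ell_k)$ and $(q,\tilde t_k,\tilde\ell_k)$ tends to 0.*

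*Proof.* Tildes mark the quantities of the reference chain. In the first two steps we work on $\mathcal G$.

*The sizes merge.* Let $\Delta_r=|Y_r-\tilde Y_r|$, which is $O(1)$ by Lemma 4. Fix $r$, and write $\ell=\ell_{r-1}$ and $\delta=|\ell_{r-1}-\tilde\ell_{r-1}|\asymp\ell\Delta_{r-1}$. With $\hat S=S_r-J\ell$ and $\hat F=F_r-\kappa\ell$, (9) reads

$$\ell_r^2-Q(\ell)=2J\ell\hat S+\hat S^2+4\hat FX_r+4\kappa\ell(X_r-p)+O(L^2p).$$

By (7) and $\delta=O(p)$, this differs between the two chains by $O\big(p(L\sqrt\delta+L^2)\big)$. The two values of $Q$ are of order $p\ell$, and their ratio is $1+O(\Delta_{r-1})$. Therefore

$$|e_r-\tilde e_r|\le C\Big(L\sqrt{\Delta_{r-1}/\ell}+L^2/\ell\Big)\le C\Big(\Delta_{r-1}/L^2+L^4/\ell\Big).$$

Let $\bar Y_r=H^{r-1}(\max(Y_1,\tilde Y_1))$. Since $H'$ is increasing, Lemma 4 gives

$$\Delta_r\le\big(H'(\bar Y_{r-1})+C/L^2\big)\Delta_{r-1}+CL^4/\ell_{r-1}.$$

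At $r=\lceil k^\star\rceil=O(L)$, (8) yields

$$\Delta_r\le C\Lambda_r\Big(1+\sum_{i=2}^r\frac{L^4}{\Lambda_i\ell_{i-1}}\Big)\le Cp^{-1/2}.$$

The last step holds because each term of the sum is $O(L^5p^{-1/2})$.

In later rounds the recursion is a strict contraction plus $O(L^4/p)$. So $\Delta_{k-1}=o(p^{-1/2})$, that is, $|\ell_{k-1}-\tilde\ell_{k-1}|=o(\sqrt p)$. By (7),

$$|F_k-\tilde F_k|+|S_k-\tilde S_k|=o(\sqrt p).\tag{11}$$

*The overlaps merge.* For $r\ge k^\star/2-1$, (8) and Lemma 4 give $|Y_r|,|\tilde Y_r|\le p^{-1/5}$ and $|t_r|\le CL$. So for $r\ge k^\star/2$, up to errors $O(p^{-1/5})$,

$$\frac{S_r}{\ell_r}=J,\qquad \frac{\sigma_rh_r}{\ell_r}=\sqrt{1-J^2},\qquad \frac{\rho q}{\ell_r}=\frac{\rho(1-J^2)}{4\kappa}=(1-J)\mu .$$

By (5), $t_r$ then follows the recursion of $\tilde t_r$ with error $O(Lp^{-1/5})$. Hence

$$|t_{k-1}-\tilde t_{k-1}|\le CL\big(J^{k^\star/2}+p^{-1/5}\big)\to0 .$$

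*The last round smooths both.* Put $M=t_k\ell_k$, which by (5) does not involve $X_k$. The statements below hold outside an event of probability $o(1)$.

First condition on all the independent inputs except $X_k$. Then $\ell_k^2$ and $\tilde\ell_k^2$ are affine functions of $X_k$. By (9) and (11), their standard deviations are of order $p^{3/2}$ with ratio tending to 1. Their means differ by $o(p^{3/2})$. A standardised $\chi^2$ variable tends to a normal in total variation. So $(q,M,\ell_k)$ and $(q,M,\tilde\ell_k)$ are within $o(1)$. The same then holds for $(q,t_k,\ell_k)$ and $(q,M/\tilde\ell_k,\tilde\ell_k)$.

Next condition on all the inputs except $Z_k$. This fixes $q$ and $\tilde\ell_k$. Both $M/\tilde\ell_k$ and $\tilde t_k$ are normal, with mean $J\tilde t_{k-1}+(1-J)\mu+o(1)$ and variance $1-J^2+o(1)$. So they too are within $o(1)$. ∎

### B.6 Proof of Theorem 2

The results of B.5 hold for almost every $s$. We average over $s$ by dominated convergence. We also use that the pipeline commutes with orthogonal maps.

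*(a)* For $k=1$, the limiting change is $V_1=\rho(s)g$, and $\|g\|/\|x\|\to1$.

Let $k\ge2$, and let $\Pi$ be the projection onto the span of $\theta_k$ and $\theta'_k$. Since $u$ is uniform, the law of $(x_0,\theta_k,\theta'_k)$ is orthogonally invariant. So given the weights, $(I-\Pi)x_0$ has a uniform direction in a space of dimension at least $d-2$. For every estimator,

$$|\cos(\hat x,x_0)|\le\|\Pi x_0\|/\|x_0\|+O_P(d^{-1/2}).$$

By Theorem 1(a), the first term converges in distribution to $\sqrt{(s^2+t_k^2)/(s^2+q)}$. Lemma 4 gives $|t_k|\le CLp^{2^{-k}}$, which proves the claim.

*(b)* For a candidate $z$, the attacker computes $s_z=a_k\cdot z$ and

$$Y(z)=\log\frac{|\rho(s_z)|\sqrt{\|z\|^2-s_z^2}}{\ell_*},\qquad \operatorname{score}(z)=\frac1{\Lambda_k}\Big|\log\frac{c_n\|b_k-a_k\|}{\ell_*}-H^{k-1}(Y(z))\Big| .$$

By Theorem 1(a), we may evaluate this score in the cascade. For the deleted record it tends to 0, by Lemma 5.

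For a fresh record with coordinate $s'$, we have $Y(z)-Y_1\to\log|\rho(s')/\rho(s)|$, which is almost surely nonzero. By (8) and Lemma 5, its score is bounded away from 0 in probability. Accepting when the score is below a small constant proves (b).

*(c) Reduction to the cascade.* Let $z$ be the candidate. We can generate the attacker's view by fixing $u$ and applying a uniformly random orthogonal map to $(z,a_k,b_k)$. Applying $R_{a_k}$ first does not change the resulting law. When $a_k\cdot b_k>0$, which holds whp, $R_{a_k}b_k$ is determined by $W=c_nPR_{a_k}b_k$. So, up to $o(1)$, the view is the same randomised function of $(R_{a_k}z,W)$ under both hypotheses.

Under both hypotheses, $z$ is independent of the retained data. Given those data, $R_{a_k}z$ is a record with class direction $R_{a_k}u\to u$. At a cost of $o(1)$ in total variation, we may therefore take it to be an ordinary record independent of the retained data. When $z$ is fresh, we do the same for $R_{a_k}x_0$.

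Lemma 3 now applies. Up to total variation $\Pr(F_k=0)+o(1)$, the two hypotheses give $(x,V_k)$ and $(x',V_k)$, where $x'$ is an independent record. By Theorem 1(b), $\Pr(F_k=0)\to0$ as $d\to\infty$.

*The limiting test.* Both laws are invariant under orthogonal maps of $u^\perp$. So the candidate's three numbers $(s,q,t)$, together with $\ell_k$, are sufficient.

For the deleted record, Lemma 6 replaces them by $(s,q,\tilde t_k,\tilde\ell_k)$.

For a fresh record, $s$, $t\sim\mathcal N(0,1)$, $q-t^2\sim\chi^2_{p-1}$ and $\ell_k$ are independent. A bounded shift of a $\chi^2_{p-1}$ variable is within $o(1)$ of $\chi^2_p$ in total variation. So we may take $q$ independent of $t$. By Lemma 6 we may also replace $\ell_k$ by $\tilde\ell_k$.

Now $(q,\tilde\ell_k)$ is independent of $(s,t)$ and has the same law under both hypotheses. What remains is the problem that defines $\mathrm{ROC}_\infty$. That curve is continuous, so it bounds every attack in the limit.

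The bound is attained. Put $t=z\cdot(b_k-a_k)/\|b_k-a_k\|$ and threshold $\mu(s_z)t-\mu(s_z)^2/2$. By Theorem 1(a) and Lemma 6, this statistic converges in distribution to the log-likelihood ratio of the limiting problem, which has no atoms.

*The area.* Given the candidates' coordinates $s$ and $s'$, the log-likelihood ratio is $\mathcal N(\mu(s)^2/2,\mu(s)^2)$ for a positive and $\mathcal N(-\mu(s')^2/2,\mu(s')^2)$ for a negative. The area is the probability that the first exceeds the second when they are independent. This gives the formula. The inequality is Jensen's, since $v\mapsto\Phi(\sqrt v/2)$ is concave.

*Extra records.* Given everything else, replace the attacker's $o(n)$ records by records with class direction $a_k$. The Kullback–Leibler divergence is $o(n)\,m^2\|a_k-u\|^2/2$, which tends to 0 in probability by Lemma 1(iii). The attacker can generate such records unaided, so they add nothing.

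*(d)* Score a candidate $z$ by

$$\Big|c_n(\|\theta_k\|-\|\theta'_k\|)-\frac{\tau s_z\rho(s_z)}{1+m^2}\Big| .$$

By (4), the score tends to 0 for the deleted record. For a fresh record it tends to $\tau|s\rho(s)-s'\rho(s')|/(1+m^2)$. This is almost surely positive, because $s\rho(s)=|s|-\tau s^2$ has no atoms. A threshold that tends to 0 slowly makes both error rates vanish. ∎
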